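# Fewer than √n iterations for the semidefinite bound of randomly perturbed unconstrained 0-1 quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior point methods compute the semidefinite bound of a 0-1 quadratic problem with $n$ variables in $O(\sqrt n\log(n/\varepsilon))$ iterations. We show that a smaller power of $n$ suffices for unconstrained problems after a random perturbation. Take any instance whose quadratic part has spectral norm at most $1/2$ and whose linear part has norm at most $\sqrt n$. Add to the quadratic coefficients independent symmetric noise of variance $\sigma^2/n$, Gaussian or suitably bounded, with $\sigma\le 1/6$. With probability tending to one, the bound is then computed to accuracy $\varepsilon$ with $O((n/\sigma)^{2/5}(\log^3n+\log(1/\varepsilon)))$ matrix products and inversions, in exact real arithmetic. This improves on $\sqrt n$ as soon as $\sigma\ge n^{-1/4+\gamma}$ for a fixed $\gamma>0$, and it holds simultaneously for all the subproblems obtained by fixing variables. The algorithm first optimizes a slightly weakened bound, in a nearly dimension-free number of steps, and then removes the weakening by Newton's method.

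**Keywords** 0-1 quadratic programming, semidefinite programming, iteration complexity, interior point methods, smoothed analysis, branch-and-bound

## 1 Introduction, motivations

### 1.1 The price of a tight bound

Semidefinite programming (SDP) gives strong bounds for 0-1 quadratic problems, at a high price per node of the search tree. Malick and Roupin [MR13] proposed to buy speed with tightness. Their bounds form a family, indexed by a real parameter, that tends to the SDP bound; each member is a smooth spectral function of the multipliers. In their experiments these bounds came very close to the SDP bound sooner than an interior point solver did, and the approach led to the solver BiqCrunch [KMR17]. This raises a question of complexity: *can a family of cheap and slightly weak bounds be proved to reach the exact SDP bound in fewer iterations than interior point theory requires?*

The benchmark is $O(\sqrt n\log(n/\varepsilon))$ Newton steps [NN94, Ali95], each of which costs a few dense matrix operations [HRVW96]. Much work has made these steps cheaper [JKL+20, HJS+22, Pre26a]. First-order methods avoid the factor $\sqrt n$, but their cost is polynomial in $1/\varepsilon$ [KL96, AK07, LP20]. For linear programs, fewer steps suffice when there are few variables [LS14] or for certain flow problems [Mad13], while the smoothed analysis of interior point methods [DST11] keeps the square root. For random instances of our SDP, the rank of the solution has been determined recently [Pre26b]. We know of no earlier iteration bound of the form $n^{1/2-\gamma}\log(1/\varepsilon)$ for this SDP, even on random instances.

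### 1.2 A family of bounds leading to $n^{2/5}$ iterations

We consider the problem

$$\max\{x^\top Ax+2c^\top x:\ x\in\{-1,1\}^n\},\qquad \|A\|\le1,\quad \|c\|\le\sqrt n, \tag{1}$$

where $A$ is symmetric and $n\ge2$. The two norm conditions only fix the scale. We give one deterministic algorithm that computes the SDP bound of (1), with primal and dual solutions, to accuracy $\varepsilon$. Set

$$\Lambda:=\log^3n+\log(1/\varepsilon).$$

Counted in products and inversions of matrices, its cost is as follows.

- If $A$ is any matrix of norm at most $1/2$ plus a random perturbation of size $\sigma\le1/6$, as defined in Section 5.1, the cost is $O((n/\sigma)^{2/5}\Lambda)$ with probability tending to one (Theorem 5). This is the main result. It holds at all the nodes of a branch-and-bound tree that branches by fixing variables.
- If the optimal dual slack matrix has at most $r$ eigenvalues below $s\le1$, the cost is $O(((nr)^{1/4}+(n/s)^{2/5})\Lambda)$, with no randomness (Theorem 4).
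- On every instance the cost is $O(\sqrt n\,\Lambda)$ (Theorem 4).

The argument has three steps. A Schatten-norm analogue of the bounds of [MR13] reaches relative tightness $t^2$ in about $t^{-2}$ operations. From there, the number of Newton steps is controlled by the diagonal of one inverse slack matrix. Finally, random noise keeps this diagonal small for all dual points at once, which leaves about $\sqrt{nt/\sigma}$ Newton steps. Balancing the two costs gives the exponent $2/5$.

Several ingredients are borrowed. The packing form of the relaxation goes back to [KL96], and smoothing by Schatten norms to [Nes07]. Our multiplicative update resembles the computation of Lewis weights [CP15]; a cost of order $1/\eta$ for accuracy $\eta$ is also known for related matrix games [JT23]. The barrier path that we follow is a proximal path in the sense of [ISC99]. That path-following costs the square root of a potential gap is the theme of [DN18]. The expansion of the resolvent is the method of [KKP96], and regularizing effects of Gaussian perturbations are studied in [APS+17]. What we add is the warm-start estimate of Section 4, the uniform bound of Section 5.2, and their combination.

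Section 2 sets up the relaxation. Section 3 introduces the family of bounds, Section 4 passes from these bounds to the exact one, and Section 5 treats perturbed instances.

## 2 Semidefinite reformulations

### 2.1 Notation, cost model

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}XY$. The vector of all ones is $e$, and $\circ$ is the entrywise product. For vectors $d,\hat d,d^*$, the letters $D,\hat D,D^*$ denote the corresponding diagonal matrices. The letter $C$ denotes absolute constants, which may change from line to line.

A *matrix operation* is a product or an inversion of matrices of order $n+1$, together with $O(n^2)$ scalar operations, including roots. Arithmetic is exact. A matrix operation costs $n^{\omega+o(1)}$ scalar operations, where $\omega$ is the exponent of matrix multiplication.

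### 2.2 The relaxation

We homogenize (1) with a variable of index $0$ and weight $n$. Set

$$w:=(n,1,\dots,1)\in\mathbb R^{n+1},\qquad Q:=3I+\begin{bmatrix}0&c^\top/\sqrt n\\ c/\sqrt n&A\end{bmatrix}.$$

Then $I\preceq Q\preceq5I$. The usual SDP bound of (1) is $v-6n$, where

$$v:=\max\{\langle Q,X\rangle:\ \operatorname{diag}X=w,\ X\succeq0\}=\min\{w^\top d:\ S(d):=D-Q\succeq0\}. \tag{2}$$

Both problems are strictly feasible, so both optima are attained. We have $2n\le v\le10n$, and every feasible $d$ satisfies $d\ge e$. Let $d^*$ be a dual solution. For $0<\varepsilon<1$, an *$\varepsilon$-solution* is a feasible pair $(X,d)$ with $w^\top d-\langle Q,X\rangle\le\varepsilon$.

**Example 1 (Unconstrained 0-1 problem)** To minimize $z^\top M_0z+m_0^\top z$ over $\{0,1\}^n$, put $z=(e+x)/2$. Up to a constant and a positive factor, this gives (1) with $A=-M_0$ and $c=-(M_0e+m_0)$. Note that $c$ depends on the quadratic coefficients. Our results hold for all $c$ simultaneously, so this dependence does no harm. □

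### 2.3 Reformulation in reciprocal variables

For $d>0$, set $M(d):=D^{-1/2}QD^{-1/2}$. Then $d$ is feasible if and only if $M(d)\preceq I$. The matrix $M(d)$ has the same eigenvalues as $Q^{1/2}D^{-1}Q^{1/2}$, which is linear in the variables $1/d_a$. In these variables the feasible set is still convex and the objective is strictly convex.

**Lemma 1 (Quadratic growth)** *Every feasible $d$ satisfies*

$$\sum_a\frac{(d_a-d_a^*)^2}{d_a}\le w^\top d-v.$$

*Proof* The point $y^*=(1/d_a^*)_a$ minimizes $\sum_aw_a/y_a$ over a convex set containing $(1/d_a)_a$. The first-order condition reads $\sum_aw_a(d_a^{*2}/d_a-d_a^*)\le0$. Hence

$$\sum_aw_a\frac{(d_a-d_a^*)^2}{d_a}=\sum_aw_a\Big(d_a-2d_a^*+\frac{d_a^{*2}}{d_a}\Big)\le\sum_aw_a(d_a-d_a^*).$$

We conclude with $w\ge e$. □

## 3 A family of bounds with a nearly dimension-free cost

In [MR13], the infeasibility of a dual point is measured in the Frobenius norm. We measure it in a Schatten norm of higher order, after a diagonal scaling. For an integer $q\ge2$ and $d>0$, define

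$$\hat d:=\big(\operatorname{tr}M(d)^q\big)^{1/q}d,\qquad \Theta_q(d):=w^\top\hat d.$$

Since $M(\hat d)\preceq I$, we have $\Theta_q(d)\ge v$. Thus every $d>0$ gives a valid bound, and $q$ controls its tightness. We improve the bound by decreasing

$$F_q(d):=w^\top d+\frac1q\operatorname{tr}M(d)^q$$

with the update

$$d_a^+:=d_a\,(g_a/p_a)^{1/(q+1)},\qquad p:=w\circ d,\quad g:=\operatorname{diag}M(d)^q. \tag{3}$$

**Theorem 1 (Linear convergence)** *For every $d>0$,*

$$F_q(d^+)-\inf F_q\le\Big(1-\frac1q\Big)\big(F_q(d)-\inf F_q\big).$$

*Proof* Set $\Delta:=\sum_a(\sqrt{p_a}-\sqrt{g_a})^2$, and let $z>0$ be a vector.

The function $\frac1q\operatorname{tr}(Q^{1/2}D^{-1}Q^{1/2})^q$ is convex in the variables $1/d_a$, and its partial derivatives are $d_ag_a$. Therefore

$$F_q(d\circ z)-F_q(d)\ge\sum_a\big(p_a(z_a-1)+g_a(z_a^{-1}-1)\big)\ge-\Delta.$$

This gives $F_q(d)-\inf F_q\le\Delta$.

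The Lieb–Thirring inequality [Bha97, Sec. IX.2] states that $\operatorname{tr}(Y^{1/2}XY^{1/2})^q\le\operatorname{tr}X^qY^q$ for $X,Y\succeq0$. It yields

$$F_q(d\circ z)\le\sum_a\big(p_az_a+q^{-1}g_az_a^{-q}\big).$$

With the choice of $z$ made in (3), we get

$$F_q(d)-F_q(d^+)\ge\frac1q\sum_a\Big(qp_a+g_a-(q+1)\,p_a^{q/(q+1)}g_a^{1/(q+1)}\Big).$$

By the arithmetic-geometric mean inequality,

$$(q+1)\,p_a^{q/(q+1)}g_a^{1/(q+1)}\le(q-1)p_a+2\sqrt{p_ag_a}.$$

So $F_q(d)-F_q(d^+)\ge\Delta/q$, and the result follows. □

**Theorem 2 (Tightness versus cost)** *For $0<\eta\le1$, a feasible $\hat d$ with $w^\top\hat d\le(1+\eta)v$ can be computed with $O(\eta^{-1}\log^3(n/\eta))$ matrix operations.*

*Proof* Start from $5e$, where $F_q\le11n$, and apply (3) $\lceil q\ln(11nq)\rceil$ times. By Theorem 1, the resulting point $d$ satisfies $F_q(d)\le\inf F_q+1/q$ and $\operatorname{tr}M(d)^q\le11nq$.

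With $\beta:=(n+1)^{1/q}$ we have $F_q(\beta d^*)\le\beta v+1/q$. Hence $w^\top d\le\beta v+2/q\le\beta(1+1/q)v$, and

$$\Theta_q(d)\le\big(30\,n(n+1)q\big)^{1/q}\,v.$$

Take for $q$ the least power of two that makes this factor at most $1+\eta$. Then $q=O(\eta^{-1}\log(n/\eta))$, and each update costs $O(\log q)$ matrix operations by repeated squaring. □

## 4 From a weak bound to the exact one

### 4.1 How far is the optimum?

Fix $0<t\le1$ and a feasible $\hat d$ with $w^\top\hat d\le(1+t^2)v$. We move into the interior by setting

$$d^0:=(1+t)\hat d,\qquad G:=S(d^0)^{-1}.$$

Then

$$S(d^0)\succeq t\hat D\succeq tI,\qquad w^\top d^0\le4v. \tag{4}$$

The cost of the second phase depends on the computable quantities

$$\psi:=\|\hat D^{1/2}\operatorname{diag}G\|,\qquad\kappa:=1+8t\sqrt n\,\psi. \tag{5}$$

We use the logarithmic barrier, recentered at $d^0$:

$$B(d):=\langle G,S(d)\rangle-\log\det\big(GS(d)\big)-(n+1)\qquad\text{for } S(d)\succ0.$$

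This function is nonnegative and vanishes at $d^0$.

**Lemma 2 (Barrier near the optimum)** *For $0<\theta\le1/3$, the point $d_\theta:=(1-\theta)d^*+\theta d^0$ satisfies $B(d_\theta)\le\kappa\ln(1/\theta)$.*

*Proof* Set $\delta:=d^*-d^0=(d^*-\hat d)-t\hat d$. By Lemma 1 and $e^\top\hat d\le2v$,

$$\|\hat D^{-1/2}\delta\|\le t\sqrt v+t\sqrt{2v}\le8t\sqrt n.$$

Let $\xi_j$ be the eigenvalues of $G^{1/2}\operatorname{Diag}(\delta)G^{1/2}$. They are at least $-1$, because $S(d^*)\succeq0$. This matrix is a sum of rank-one matrices with traces $\delta_aG_{aa}$. The triangle inequality for the trace norm and the Cauchy–Schwarz inequality give

$$\sum_j|\xi_j|\le\sum_a|\delta_a|\,G_{aa}\le8t\sqrt n\,\psi\le\kappa.$$

Now $B(d_\theta)=\sum_j\varphi(1+(1-\theta)\xi_j)$, with $\varphi(x):=x-1-\ln x$. A term with $\xi_j\ge0$ is at most $\xi_j$. By convexity of $\varphi$, a term with $-1\le\xi_j<0$ is at most $|\xi_j|\varphi(\theta)\le|\xi_j|\ln(1/\theta)$. □

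### 4.2 Newton's method from the weak bound

We recall two facts about a self-concordant function $f$ with Newton step $h$ and Newton decrement $\lambda$ [Nes18, Chap. 5]. The damped step $h/(1+\lambda)$ stays in the domain and decreases $f$ by at least $\lambda-\ln(1+\lambda)$. If $\lambda<1$, then $f-\inf f\le-\lambda-\ln(1-\lambda)$. In particular, a step with $\lambda>1/4$ gains at least $1/40$, and a point with $\lambda\le1/4$ is within $1$ of the infimum.

**Theorem 3 (Warm start)** *Given $\hat d$ as in Section 4.1, an $\varepsilon$-solution can be computed with $O(\sqrt\kappa\,\log(n/(t\varepsilon)))$ matrix operations.*

*Proof* Set $\rho:=\kappa^{-1/2}$ and $\tau_j:=(1+\rho)^j/(30n)$, and consider

$$f_j(d):=\tau_j(w^\top d-v)+B(d).$$

These functions are nonnegative and self-concordant, and their Newton steps do not involve the unknown constant $v$. Let $J$ be the first index with $\tau_J\ge43n/(t\varepsilon)$. For $j=1,\dots,J$, run damped Newton steps on $f_j$ from $d^{j-1}$ until the decrement is at most $1/4$, and call the result $d^j$.

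*Number of steps.* Each $d^j$ minimizes $f_j$ to within $1$. This includes $j=0$, since (4) gives $f_0(d^0)\le1$. From the identity $f_j=(1+\rho)f_{j-1}-\rho B$ we get

$$f_j(d^{j-1})-f_j(d^j)\le(1+\rho)+\rho\big(B(d^j)-B(d^{j-1})\big).$$

Summing over $j$, the total number of steps is at most $40(2J+\rho B(d^J))$. Take $\theta:=\tau_0/\tau_J$ in Lemma 2. Since $\tau_J(w^\top d_\theta-v)=f_0(d^0)\le1$, we have

$$B(d^J)\le f_J(d^J)\le1+f_J(d_\theta)\le2+\kappa\ln(\tau_J/\tau_0).$$

Both $J$ and $\rho B(d^J)$ are therefore $O(\sqrt\kappa\log(n/(t\varepsilon)))$. The Hessian of $f_j$ at $d$ is $Z\circ Z$ with $Z=S(d)^{-1}$, so each step costs $O(1)$ matrix operations.

*Primal solution.* Write $d=d^J$ and $\tau=\tau_J$, and let $h$ be the Newton step at $d$. Set

$$\tilde X:=\tau^{-1}\big(Z-Z\operatorname{Diag}(h)Z\big).$$

The decrement is $\|Z^{1/2}\operatorname{Diag}(h)Z^{1/2}\|_F\le1/4$. Hence $\tilde X\succeq0$ and $\langle S(d),\tilde X\rangle\le3n/\tau$. The Newton equation says that $\operatorname{diag}\tilde X=w+\tau^{-1}\operatorname{diag}G$. It follows that

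$$\langle Q,\tilde X\rangle=d^\top\operatorname{diag}\tilde X-\langle S(d),\tilde X\rangle\ge w^\top d-3n/\tau.$$

Let $T$ be diagonal with entries $(w_a/\tilde X_{aa})^{1/2}$. Then $X:=T\tilde XT$ is feasible. By (4), the entries of $T$ lie in $[1-\zeta,1]$, where $\zeta:=1/(t\tau)\le1$. Thus

$$|\langle Q,X-\tilde X\rangle|\le\|TQT-Q\|\operatorname{tr}\tilde X\le10\zeta\cdot4n.$$

Altogether $w^\top d-\langle Q,X\rangle\le43n/(t\tau)\le\varepsilon$. □

### 4.3 How to choose the tightness?

Since $\kappa$ is computable, the algorithm can balance the two phases by itself.

**Algorithm.** For $t=1/2,1/4,\dots$, compute $\hat d$ by Theorem 2 with $\eta=t^2$, and compute $\kappa$ by (5). As soon as

$$\kappa\le t^{-4}, \tag{6}$$

finish with Theorem 3.

**Theorem 4 (Cost on a given instance)** *The algorithm returns an $\varepsilon$-solution. If (6) holds for a value $t$ of the list, it uses $O(t^{-2}\Lambda)$ matrix operations. In particular:*

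*(i) it always uses $O(\sqrt n\,\Lambda)$ matrix operations;*

*(ii) if $S(d^*)$ has at most $r$ eigenvalues smaller than $s$, where $0<s\le1$, it uses $O\big(((nr)^{1/4}+(n/s)^{2/5})\Lambda\big)$ matrix operations.*

*Proof* Let $H:=\hat D^{1/2}G\hat D^{1/2}$. By (4), $0\prec H\preceq I/t$. Since $\hat d\ge e$, we have $\psi\le\|H\|_F\le\sqrt{n+1}/t$, and so $\kappa\le13n$. The loop therefore stops with $t^{-2}=O(\sqrt n)$. The costs of the first phase form a geometric sum, and Theorems 2 and 3 give the general estimate and (i).

For (ii), write $S^*=S(d^*)$ and $\mathcal I:=\{a:\ d_a^*>(1+s/12)\hat d_a\}$. Lemma 1 gives $|\mathcal I|\le Cnt^2/s^2$. Consider the vectors $x$ that vanish on $\mathcal I$ and are orthogonal to the eigenvectors of $S^*$ with eigenvalues below $s$. They form a subspace of codimension at most $r+|\mathcal I|$.

On this subspace, $Q\preceq5I$ gives $x^\top D^*x\le(6/s)\,x^\top S^*x$. Consequently

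$$x^\top S(\hat d)x\ge x^\top S^*x-\frac s{12}\,x^\top D^*x\ge\frac12x^\top S^*x\ge\frac s2\|x\|^2.$$

Using $Q\preceq5I$ again, we obtain $x^\top\hat Dx\le(11/s)\,x^\top S(d^0)x$. So $H$ has at most $r+|\mathcal I|$ eigenvalues above $11/s$, and

$$\psi^2\le\|H\|_F^2\le\frac r{t^2}+\frac{Cn}{s^2}.$$

We have $r\ge1$ because $S^*$ is singular, so $\kappa\le C(\sqrt{nr}+nt/s)$. Hence (6) holds for some $t$ of the order of $\min\{(nr)^{-1/8},(s/n)^{1/5}\}$. □

**Remark 1 (The first phase is needed)** Suppose that we start from $d=30e$ and take only steps with $\|Z^{1/2}\operatorname{Diag}(h)Z^{1/2}\|_F\le1/2$. Each step changes $\log\det S$ by at most $\sqrt{n+1}$. At the start, $\log\det S\ge(n+1)\ln25$. At any point with $w^\top d\le v+n$, we have $\operatorname{tr}S\le11n$, so $\log\det S\le(n+1)\ln11$. Such a short-step method needs $\Omega(\sqrt n)$ steps on every instance, perturbed or not. □

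## 5 Randomly perturbed instances

### 5.1 The model and its mean resolvent

A *perturbation of size $\sigma$* is a symmetric $n\times n$ matrix $W$ with zero diagonal, whose entries above the diagonal are independent and identically distributed. Their law is symmetric, has variance $\sigma^2/n$, and is either Gaussian or bounded by $\sigma\ln n/\sqrt n$. The spectral norm of such a matrix is about $2\sigma$.

In Sections 5.1 and 5.2, all matrices have order $n$, and $n$ exceeds an absolute constant. We assume there that the entries of $W$ are bounded by $b:=2\sigma\ln n/\sqrt n$, and that

$$\|A_0\|\le\tfrac12,\qquad \tfrac1n\le\sigma\le1,\qquad \sigma n^{-1/4}\ln n\le t\le1. \tag{7}$$

Here $A_0$ is a fixed symmetric matrix. We write $Q_0:=A_0+3I$ and $S:=D-Q_0-W$. The first lemma concerns one fixed $d$, and does not require $S$ to be positive semidefinite.

**Lemma 3 (Mean resolvent)** *For a fixed $d\in\mathbb R^n$, the resolvent $R:=(S-\mathrm it I)^{-1}$ satisfies $\|D\,\mathbb ER\|_F\le C\sqrt n/\sigma$.*

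*Proof* The matrix $R$ is complex symmetric, with $\|R\|\le1/t$ and $\operatorname{Im}R=tRR^*$. Set $\mu:=\frac1n\operatorname{tr}R$, $\bar R:=\mathbb ER$, $\bar\mu:=\mathbb E\mu$ and $u:=\operatorname{Im}\bar\mu$. Then

$$0<u\le1/t,\qquad\mathbb E\|R\|_F^2=nu/t. \tag{8}$$

Deleting a row and the corresponding column of $S$ changes $\operatorname{tr}R$ by at most $1/t$. Revealing the rows one at a time thus gives the standard martingale bound $\mathbb E|\mu-\bar\mu|^2\le4/(nt^2)$.

*Expansion.* Fix $i\ne k$ and $j$, and let $E:=e_ie_k^\top+e_ke_i^\top$, where the $e_i$ are the basis vectors. Denote by $R(x)$ the resolvent with $W_{ik}=W_{ki}$ replaced by $x$, and set $f(x):=R(x)_{kj}$. Since $R'(x)=R(x)ER(x)$, we have

$$f'(W_{ik})=R_{ki}R_{kj}+R_{kk}R_{ij},\qquad|f'''(x)|\le6t^{-3}\|ER(x)e_j\|.$$

For $|x|\le b$, the resolvent identity and $2b\le t$ give $\|ER(x)e_j\|\le2\|ERe_j\|\le2(|R_{ij}|+|R_{kj}|)$. The first and third moments of $W_{ik}$ vanish, and its fourth moment is at most $b^2\sigma^2/n$. Taylor expansions of $f$ and $f'$ at $0$ therefore yield

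$$\Big|\mathbb E[W_{ik}R_{kj}]-\frac{\sigma^2}n\mathbb E[R_{ki}R_{kj}+R_{kk}R_{ij}]\Big|\le\frac{Cb^2\sigma^2}{nt^3}\,\mathbb E\big(|R_{ij}|+|R_{kj}|\big).$$

Summing over $k\ne i$, we obtain $\mathbb E[WR]=\sigma^2\bar\mu\bar R+\mathcal E$, where

$$\mathcal E=\sigma^2\,\mathbb E[(\mu-\bar\mu)R]+\frac{\sigma^2}n\mathbb E\big[R^2-2\operatorname{Diag}(\operatorname{diag}R)R\big]+\mathcal E',\qquad\|\mathcal E'\|_F\le\frac{Cb^2\sigma^2}{t^3}\,\mathbb E\|R\|_F.$$

By (8) and then (7), for $n$ large,

$$\|\mathcal E\|_F\le C\Big(\frac{\sigma^2}{\sqrt n\,t}+\frac{\sigma^4\ln^2n}{nt^3}\Big)\sqrt{\frac{nu}t}\le t\sqrt{\frac{nu}t}=\sqrt{ntu}. \tag{9}$$

*Self-consistent equation.* Taking expectations in $(S-\mathrm itI)R=I$ gives

$$\big(D-Q_0-(\mathrm it+\sigma^2\bar\mu)I\big)\bar R=I+\mathcal E. \tag{10}$$

Multiply on the left by $\bar R^*$ and take the imaginary part of the trace. This gives

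$$(t+\sigma^2u)\|\bar R\|_F^2\le nu+\|\bar R\|_F\|\mathcal E\|_F.$$

Since $t+\sigma^2u\ge2\sigma\sqrt{tu}$, we deduce from (9) that

$$\|\bar R\|_F\le\sqrt{\frac{nu}{t+\sigma^2u}}+\frac{\|\mathcal E\|_F}{t+\sigma^2u}\le\frac{3\sqrt n}{2\sigma}.$$

In particular $|\bar\mu|\le3/(2\sigma)$. Also $\|\mathcal E\|_F\le\sqrt n$, by (8) and (9). Solving (10) for $D\bar R$ now gives the result. □

### 5.2 A bound for all dual points at once

The point computed in the first phase depends on $W$, so Lemma 3 does not apply to it directly. But a dual point has only $n$ coordinates, while $W$ has about $n^2/2$ independent entries, and this leaves room for a union bound.

We use Talagrand's inequality [Tao12, Th. 2.1.13]: a convex $L$-Lipschitz function of independent variables bounded by $b$ deviates from its mean by more than $CLbx$ with probability at most $C\exp(-x^2)$. Take $x=\sqrt n\ln n$. For a convex function $\Phi$ of $W$ that is $L$-Lipschitz in the Frobenius norm, we get

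$$\mathbb P\big(|\Phi-\mathbb E\Phi|>CL\sigma\ln^2n\big)\le C\exp(-n\ln^2n). \tag{11}$$

**Lemma 4 (Diagonal of the inverse slack)** *Assume (7). With probability at least $1-\exp(-\frac12n\ln^2n)$, the following holds. If $\|W\|\le1/2$, then every $d\ge e$ with $e^\top d\le40n$ and $S\succeq tI$ satisfies*

$$\|D^{1/2}\operatorname{diag}S^{-1}\|\le C\sqrt n/\sigma.$$

*Proof* Fix $d\ge e$ and a unit vector $y\ge0$, and set $Y:=\operatorname{Diag}(y)$. In the space of symmetric matrices with zero diagonal, consider the compact convex set

$$\mathcal K:=\{W:\ \|W\|\le\tfrac12,\ S\succeq\tfrac t2I\}$$

and the functions

$$\phi(W):=\operatorname{tr}(YD^{1/2}S^{-1})\quad(W\in\mathcal K),\qquad\chi(W):=\operatorname{Re}\operatorname{tr}(YD^{1/2}R).$$

We claim that

$$\mathbb P\big(W\in\mathcal K\text{ and }\phi(W)>C\sqrt n/\sigma\big)\le C\exp(-n\ln^2n). \tag{12}$$

The function $\phi$ is convex on $\mathcal K$. There $S^{-1}\preceq5\operatorname{Re}R$, so $\phi\le5\chi$. From $DS^{-1}=I+(Q_0+W)S^{-1}$ and its analogue for $R$, we see that $\|D^{1/2}S^{-1}\|$ and $\|D^{1/2}R\|$ are at most $9/t$ on $\mathcal K$. Set $L:=18/t^2$. By the resolvent identity, $\phi$ is $L$-Lipschitz on $\mathcal K$, and

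$$|\chi(W)-\chi(W')|\le L\|W-W'\|_F\qquad\text{for } W'\in\mathcal K \text{ and every } W.$$

We may assume that $\mathbb P(W\in\mathcal K)$ exceeds the right-hand side of (11), since otherwise (12) is trivial. Apply (11) to the Frobenius distance to $\mathcal K$, which is convex and $1$-Lipschitz. This forces

$$\mathbb E\operatorname{dist}(W,\mathcal K)\le C\sigma\ln^2n.$$

Now extend $\phi$ by

$$\Phi(W):=\min_{W'\in\mathcal K}\big(\phi(W')+L\|W-W'\|_F\big).$$

This function is convex and $L$-Lipschitz, and it equals $\phi$ on $\mathcal K$. Choosing for $W'$ the projection of $W$ onto $\mathcal K$ shows that $\Phi(W)\le5\chi(W)+6L\operatorname{dist}(W,\mathcal K)$.

Lemma 3 and $d\ge e$ give $\mathbb E\chi\le C\sqrt n/\sigma$. Condition (7) gives $L\sigma\ln^2n\le18\sqrt n/\sigma$. Hence $\mathbb E\Phi\le C\sqrt n/\sigma$, and (12) follows from (11).

Let $y$ run over a $1/2$-net of the nonnegative unit vectors, of size at most $5^n$. Let $d$ run over the points of $[1,40n]^n$ with coordinates in $1+\frac t2\mathbb Z$. There are $\exp(O(n\ln n))$ such pairs. So, with the stated probability, none of the events in (12) occurs. On this event, $\|D^{1/2}\operatorname{diag}S^{-1}\|\le C\sqrt n/\sigma$ for every grid point $d$ with $W\in\mathcal K$.

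Finally, take any $d$ as in the statement and round it down to a grid point $d'$. The corresponding matrix $S'$ satisfies $\frac t2I\preceq S'\preceq S$. Hence $S^{-1}\preceq S'^{-1}$, and also $d\le2d'$. The bound for $d'$ implies the bound for $d$. □

### 5.3 The number of iterations

A *subproblem* of (1) is obtained by fixing some of the variables. It has the form (1) again, after a rescaling that is given in the proof below.

**Theorem 5 (Smoothed complexity)** *Let $A_0$ be symmetric with $\|A_0\|\le1/2$, let $0<\sigma\le1/6$, and let $A=A_0+W$, where $W$ is a perturbation of size $\sigma$. With probability $1-o(1)$, uniformly in $A_0$ and $\sigma$, we have $\|A\|\le1$ and the following holds. For every $c$ with $\|c\|\le\sqrt n$ and every $\varepsilon\in(0,1)$, the algorithm of Section 4.3 returns an $\varepsilon$-solution after*

$$O\Big((n/\sigma)^{2/5}\big(\log^3n+\log(1/\varepsilon)\big)\Big)$$

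*matrix operations. On the same event, the same bound holds for every subproblem.*

*Proof* In the Gaussian case, condition on the event that all the entries are at most $\sigma\ln n/(2\sqrt n)$ in absolute value. This event has probability $1-o(1)$, and conditioning on it gives a bounded perturbation of size $(1-o(1))\sigma$. So we may assume that the entries are bounded. By [BvH16, Cor. 3.12], $\|W\|\le3\sigma\le1/2$ with probability $1-o(1)$, and then $\|A\|\le1$. We may also assume that $\sigma\ge n^{-1/4}$, since otherwise Theorem 4(i) is enough.

*The full problem.* Let $t$ be a value of the list with $t\ge n^{-1/4}\sigma\ln n$, and assume the conclusion of Lemma 4 for this $t$. Let $S'$ be the submatrix of $S(d^0)$ with indices $1,\dots,n$. It does not involve $c$ except through $d^0$. By (4), Lemma 4 applies to it. Block inversion gives

$$G=\begin{bmatrix}0&0\\0&S'^{-1}\end{bmatrix}+gg^\top\qquad\text{with}\quad gg^\top\preceq G\preceq(t\hat D)^{-1}.$$

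The rank-one term contributes at most $\sum_a\hat d_ag_a^2\le1/t$ to $\psi$. Since $\hat d\le d^0$, we obtain $\psi\le C\sqrt n/\sigma+1/t$. As $nt/\sigma\ge n^{3/4}$, it follows that

$$\kappa\le C_1nt/\sigma$$

for an absolute constant $C_1$.

Take for $t$ the largest value of the list with $t^5\le\sigma/(C_1n)$. Then $t/\sigma\ge n^{-1/5}/C$, so this choice is admissible for $n$ large. It satisfies (6), and $t^{-2}=O((n/\sigma)^{2/5})$. Theorem 4 gives the result, simultaneously for all $c$.

*Subproblems.* Let $F$ be the set of free variables, and let $m=|F|$. The subproblem has the principal submatrix $A_{FF}$ as its quadratic part, and a linear part of norm at most $2\sqrt n$. Multiplying the objective by $\frac12\sqrt{m/n}$ puts it in the form (1) with $m$ variables. This changes $\log(1/\varepsilon)$ by only $O(\log n)$.

If $m\le(n/\sigma)^{4/5}$, Theorem 4(i) gives the bound. Otherwise, the rescaled noise has variance $\sigma'^2/m$, with $\sigma'=\sigma m/(2n)\ge1/m$. Its entries are bounded by $2\sigma'\ln m/\sqrt m$, because $m\ge n^{4/5}$. The previous argument then applies with $(m,\sigma')$ in place of $(n,\sigma)$, and $m/\sigma'=2n/\sigma$.

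The event of Lemma 4 depends on $F$, but not on the values of the fixed variables. The total probability of failure is therefore at most

$$\sum_{m\ge n^{4/5}}n^m\exp\big(-\tfrac12m\ln^2m\big)=o(1).\qquad□$$

**Example 2 (Random instances)** In Example 1, draw the off-diagonal entries of $M_0$ independently from a fixed symmetric, bounded, nonzero law. Let the diagonal of $M_0$ and the entries of $m_0$ be bounded. After scaling, $\sigma$ is a constant, and the SDP bound costs $O(n^{2/5}\Lambda)$ matrix operations with probability tending to one. □

**Example 3 (Vanishing noise)** Take any instance with quadratic coefficients $\pm1$, spectral norm $O(\sqrt n)$ and linear part of norm $O(n)$. Add independent Gaussian noise of standard deviation $n^{-1/4+\gamma}$ to each quadratic coefficient, with $0<\gamma<1/4$. The noise tends to zero, and the cost is $O(n^{1/2-2\gamma/5}\Lambda)$ with probability tending to one. □

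### 5.4 Conclusions, perspectives

Trading tightness for speed, as proposed in [MR13], can be made to pay even when the exact SDP bound is wanted. On a perturbed instance, a bound of relative tightness about $(\sigma/n)^{2/5}$ is cheap to optimize, and it already lies close to the optimum in the geometry of the barrier. For constant $\sigma$, the total cost is $n^{\omega+2/5+o(1)}\log(2/\varepsilon)$ arithmetic operations.

The result has several limits. It concerns the algorithm above, not the quasi-Newton method of [MR13]. It is stated in exact arithmetic, and we report no numerical tests. It gives no improvement in the worst case, or when $\sigma\le n^{-1/4}$ after scaling. The latter happens when one eigenvalue dominates the others, as for max-cut on dense unweighted graphs. It also leaves out side constraints, such as the product constraints of the heaviest subgraph and bisection problems, because Lemma 1 relies on the constraints being diagonal.

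We do not expect the exponent $2/5$ to be the last word. Any improvement of the factor $\eta^{-1}$ in Theorem 2 by a power of $\eta$, with no polynomial dependence on $n$, would lower it.
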